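\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[Piecewise linear functions and arbitrary neurons]{Piecewise linear functions representable with infinite width shallow networks of arbitrary neurons}
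\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
McCarty proved that a continuous piecewise linear function computed by an infinite width shallow ReLU network of finite cost is also computed by a finite one.
This paper removes the ReLU from the hypothesis.
Each neuron may have its own activation function, subject only to a modulus of continuity $\omega$.
We prove that the conclusion persists if and only if $\int_0^1\log(1/t)/\omega(t)\dif t=\infty$.
In particular, it holds for all Lipschitz and log-Lipschitz activations.
The same criterion governs neurons that depend on $k$ linear forms, with maxima of $k+1$ affine functions in place of ReLUs.
On bounded convex domains we determine, for every $k$ and $\omega$, exactly which piecewise linear functions are representable.
\end{abstract}
\maketitle

\section{Introduction}
Let $\sigma(t)=\max\{0,t\}$ be the rectified linear unit (ReLU).
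A shallow ReLU network of finite width on $\R^d$ computes a function
\begin{equation}\label{eq:finite}
    f(x)=c_0+\sum_{i=1}^{n}c_i\,\sigma(a_i\cdot x-b_i),\qquad a_i\in\Sph^{d-1},\quad b_i,c_i\in\R .
\end{equation}
A network of infinite width and finite cost with activation $\phi:\R\to\R$ computes
\begin{equation}\label{eq:infinite}
    f(x)=c_0+\int_{\Sph^{d-1}\times\R}\bigl(\phi(a\cdot x-b)-\phi(-b)\bigr)\dif\mu(a,b),
\end{equation}
where $\mu$ is a finite signed Borel measure.

For $\phi=\sigma$, Ongie, Willett, Soudry and Srebro \cite{OWSS} studied these functions with the Radon transform.
They conjectured that passing from \eqref{eq:finite} to \eqref{eq:infinite} produces no new piecewise linear functions, and McCarty confirmed this.
Throughout, piecewise linear functions are continuous and have finitely many pieces.

\begin{theorem*}[McCarty, \cite{McC}]
If a piecewise linear function $f:\R^d\to\R$ has the form \eqref{eq:infinite} with $\phi=\sigma$, then it has the form \eqref{eq:finite}.
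\end{theorem*}

There are related results on the singularities of infinite width ReLU networks.
E and Wojtowytsch \cite{EW} confined the singular set to countably many affine subspaces.
Rezaei and Wojtowytsch \cite{RW} showed that the Hessian is a measure and that folds in the plane run along entire lines.
A classical geometric analogue is that a polytope which is a generalized zonoid is a zonotope \cite[Section 3.5]{Sch}.
These results rely on the shape of the ReLU.
McCarty's proof, for instance, matches the creases of $f$ with the atoms of $\mu$.
A Lipschitz activation offers no such correspondence, and its second derivative need not be a measure.

Infinite width networks have also been studied with Lipschitz activations \cite{HSSB}, with fractional powers of the ReLU \cite{VW}, and with multivariate nonlinearities \cite{PU}.
We ask for which neurons McCarty's theorem remains true.
(The corresponding question for greater depth is settled, since finite networks with two hidden layers already compute every piecewise linear function \cite{BHRSY}.)

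A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.
For a function $g$ on a convex set $X\subseteq\R^d$, put
\[
    [g]_{\omega,X}\coloneqq\sup_{x\neq y\in X}\frac{|g(x)-g(y)|}{\omega(|x-y|)} .
\]
Call $g$ a \emph{$k$-neuron} if $g(x)=\phi(Ax)$ for some linear map $A:\R^d\to\R^k$ and some function $\phi$.
Let $\Net_k^\omega(X)$ be the set of functions on $X$ of the form
\begin{equation}\label{eq:general}
    f(x)=c_0+\int_\Theta\bigl(g_\theta(x)-g_\theta(x_0)\bigr)\dif\mu(\theta),
    \qquad \int_\Theta[g_\theta]_{\omega,X}\dif\mu(\theta)<\infty .
\end{equation}
Here $x_0\in X$, $(\Theta,\mu)$ is a sigma-finite measure space, each $g_\theta$ is a continuous $k$-neuron, and $g_\theta(x)$ is measurable in $\theta$.
Every function \eqref{eq:infinite} with $[\phi]_{\omega,\R}<\infty$ belongs to $\Net_1^\omega(\R^d)$.

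The \emph{order} of a piecewise linear function is the least $r\geq0$ such that the function is, on its domain, a finite linear combination of maxima of $r+1$ affine functions.
Thus \eqref{eq:finite} describes the functions of order at most $1$.
On $\R^d$ the order is at most $d$ \cite{WS}, and $\max\{0,x_1,\dots,x_d\}$ has order $d$ \cite{HBDS,KMPS}.
Our answer is expressed through the integrals
\[
    I_m(\omega)\coloneqq\int_0^1\frac{\log^{m-1}(1/t)}{\omega(t)}\dif t .
\]

\begin{theorem}\label{thm:rigid}
Let $1\leq k<d$, let $\omega$ be a modulus, and let $\Omega\subseteq\R^d$ be nonempty, open and convex.
The following are equivalent.
\begin{enumerate}
    \item Every piecewise linear function in $\Net_k^\omega(\Omega)$ has order at most $k$.
    \item $I_2(\omega)=\infty$.
\end{enumerate}
\end{theorem}

McCarty's theorem follows from the case $k=1$, $\omega(t)=t$, $\Omega=\R^d$, by taking all neurons to be ReLUs.
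The case $k\geq2$ covers maxout networks \cite{GWMCB}, because a maximum of $k+1$ affine functions is a sum of two Lipschitz $k$-neurons.
So a piecewise linear function computed by an infinite width shallow maxout network of finite cost is computed by a finite one of the same rank.
Theorem \ref{thm:rigid} is derived from our main theorem, which gives the exact threshold for each individual function.

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus and let $\Omega\subseteq\R^d$ be nonempty, open and convex.
Let $f:\Omega\to\R$ be piecewise linear of order $r>k\geq1$, and put $m=2\lceil (r-k)/2\rceil$.
\begin{enumerate}
    \item If $f\in\Net_k^\omega(\Omega)$, then $I_m(\omega)<\infty$.
    \item If $I_m(\omega)<\infty$ and $\Omega$ is bounded, then $f\in\Net_k^\omega(\Omega)$.
\end{enumerate}
\end{theorem}

On a bounded domain, functions of order at most $k$ trivially belong to $\Net_k^\omega(\Omega)$, so the classification there is complete.
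For example, if $\omega(t)=t\log^\beta(1/t)$ near $0$, a function of order $r>k$ is representable precisely when
\[
    \beta>2\left\lceil\frac{r-k}{2}\right\rceil .
\]
Hence McCarty's conclusion holds for $0\le\beta\leq2$ and fails for $\beta>2$.
For $k=1$ the thresholds are attained by networks \eqref{eq:infinite} with a single explicit activation (Corollary \ref{cor:single}).
Functions with countably many pieces, which \cite{McC} also considers, are not treated here.

Section \ref{sec:prelim} finds a corner of codimension $r$ in every function of order $r$.
Section \ref{sec:test} builds linear functionals that are large on such a corner and small on all $k$-neurons.
Section \ref{sec:hat} builds the matching networks, and Section \ref{sec:proof} combines the two.

\subsection{Notation}
We write $[r]=\{1,\dots,r\}$ and use $|\cdot|$ for the Euclidean norm and for cardinality.
The closed unit ball of $\R^r$ is $\Ball$, and $\Sph^m\subseteq\R^{m+1}$ carries its surface measure.
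The indicator of a set or of a condition is written with $\one$.
The derivative along a vector $w$ is $\partial_w$, and $\partial_r$ is the derivative in the last coordinate of $\R^r$.
The Fourier transform is $\widehat g(\xi)=\int g(y)e^{-\im\xi\cdot y}\dif y$.
For a function $\zeta$ on $\R$ and an integer $j$, the dilate $\zeta_j$ in Section \ref{sec:test} is $\zeta_j(t)=2^j\zeta(2^jt)$.
Positive constants $c,C$ may change from line to line and may depend on $k,r,m$ and $\omega$.

\section{Preliminaries}\label{sec:prelim}
By concavity, $\omega(t)/t$ is nonincreasing.
Consequently, for all $\lambda,t,\rho>0$,
\begin{equation}\label{eq:modulus}
    \omega(\lambda t)\leq\max\{1,\lambda\}\,\omega(t),
    \qquad
    \frac{\min\{t,\rho\}}{\omega(t)}\leq\frac{\rho}{\omega(\rho)} .
\end{equation}

\begin{remark}\label{rem:closure}
The set $\Net_k^\omega(X)$ is a vector space and does not depend on $x_0$.
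If $f\in\Net_k^\omega(X)$ and an affine map $\Phi$ sends a convex set $X'$ into $X$, then $f\circ\Phi\in\Net_k^\omega(X')$ by \eqref{eq:modulus}.
If $X$ is bounded, then $\Net_k^\omega(X)$ contains all Lipschitz $k$-neurons, and in particular all affine functions.
\end{remark}

In this section $\Omega$ is a nonempty open convex subset of a finite-dimensional affine space.

\begin{definition}
A function $f:\Omega\to\R$ is \textbf{piecewise linear} if it is continuous and there is a finite set of affine functions such that, at each point, $f$ agrees with one of them.
\end{definition}

\begin{definition}
Let $\Lambda=(\ell_1,\dots,\ell_q)$ be a list of affine functions.
A \textbf{$\Lambda$-step function} is a scalar or vector valued function on $\Omega$, defined off the zero sets of the nonconstant $\ell_i$, whose value depends only on the signs of $\ell_1,\dots,\ell_q$.
Step functions that agree off finitely many hyperplanes are identified.

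Let $H$ be an oriented hyperplane meeting $\Omega$, and let the vector $v$ point to its positive side.
The \textbf{jump} of a $\Lambda$-step function $h$ across $H$ is the $\Lambda|_H$-step function on $\Omega\cap H$ given by
\[
    x\mapsto\lim_{t\downarrow0}\bigl(h(x+tv)-h(x-tv)\bigr).
\]
An \textbf{$s$-fold jump} is obtained by taking jumps successively along a flag $H_1\supset\dots\supset H_s$, where $H_0$ is the whole space and $H_i$ is an oriented hyperplane of $H_{i-1}$ meeting $\Omega$.
The $0$-fold jump of $h$ is $h$.
\end{definition}

\begin{remark}
The gradient of a piecewise linear function is a step function for the list of differences of its affine pieces.
In particular, piecewise linear functions are Lipschitz.
\end{remark}

The next lemma is essentially due to Varchenko and Gelfand \cite{VG}; see \cite{DPW} for their ring on a convex open set.
We include a proof of the form needed here.

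\begin{lemma}\label{lem:VG}
A scalar $\Lambda$-step function $h$ is a polynomial of degree at most $s$ in the indicators $\one\{\ell_i>0\}$ if and only if all its $(s+1)$-fold jumps vanish.
\end{lemma}
\begin{proof}
Consider the jump across $H$ of a product of such indicators.
It is zero unless one of the affine functions involved has zero set $H$.
In that case it is a constant times a product of fewer indicators.
This proves the ``only if'' part.

For the converse we use induction on $q$, for all $\Omega$ and all $s\geq-1$ at once.
The cases $q=0$ and $s=-1$ are trivial, the zero polynomial having degree $-1$.
We can delete $\ell_q$ from the list if it is constant, if its zero set misses $\Omega$, or if another $\ell_i$ has the same zero set.
Otherwise let $H=\{\ell_q=0\}$, with positive side $\{\ell_q>0\}$.
The jump of $h$ across $H$ is a step function for $(\ell_1,\dots,\ell_{q-1})|_H$ whose $s$-fold jumps vanish.
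By induction it is the restriction to $H$ of a polynomial $P$ of degree at most $s-1$ in the first $q-1$ indicators.

The function $h'=h-\one\{\ell_q>0\}P$ has no jump across $H$.
A region of $\Omega$ on which $\ell_1,\dots,\ell_{q-1}$ have fixed signs is convex, so it meets $H$ if it meets both sides of $H$.
Thus $h'$ is a step function for $(\ell_1,\dots,\ell_{q-1})$.
Its $(s+1)$-fold jumps vanish by the first paragraph, so the induction hypothesis applies to $h'$.
\end{proof}

For $\Omega=\R^d$, the following criterion is a theorem of Koutschan, Ponomarchuk and Schicho \cite[Theorem III.5]{KPS}.
We need it on all convex domains.

\begin{lemma}\label{lem:order}
Let $s\geq0$.
A piecewise linear function $f$ on $\Omega\subseteq\R^d$ has order at most $s$ if and only if all $(s+1)$-fold jumps of $\nabla f$ vanish.
In particular, its order is at most $d$.
\end{lemma}
\begin{proof}
For distinct affine functions $\ell_0,\dots,\ell_s$,
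\[
    \nabla\max_i\ell_i=\sum_i\nabla\ell_i\prod_{j\neq i}\one\{\ell_i-\ell_j>0\}.
\]
So the ``only if'' part follows from Lemma \ref{lem:VG}.

For the converse we use induction on $d$, the case $d=0$ being trivial.
Let $\nabla f$ be a $\Lambda$-step function, with all $\ell_i\in\Lambda$ nonconstant.
Choose $w\neq0$ with $\partial_w\ell_i\neq0$ for all $i$, and rescale the $\ell_i$ so that $\partial_w\ell_i=1$.
By Lemma \ref{lem:VG}, $\partial_wf$ is a linear combination of products $\prod_{i\in S}\one\{\ell_i>0\}$ with $|S|\leq s$.
The empty product is the derivative along $w$ of a linear function.
Any other is the derivative along $w$ of
\[
    \sigma\Bigl(\min_{i\in S}\ell_i\Bigr)=\max\Bigl\{0,\max_{i\in S}(-\ell_i)\Bigr\}-\max_{i\in S}(-\ell_i),
\]
which has order at most $s$.
Hence $f=f_1+f_2$, where $f_1$ has order at most $s$ and $\partial_wf_2=0$.

Let $\pi$ be the orthogonal projection onto $w^\perp$.
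Since $\Omega$ is convex, $f_2=f_3\circ\pi$ for a piecewise linear function $f_3$ on $\pi(\Omega)$.
The jumps of $\nabla f_3$ along a flag correspond to those of $\nabla f_2$ along the preimage of the flag.
Therefore the $(s+1)$-fold jumps of $\nabla f_3$ vanish, and $f_3$ has order at most $s$ by induction.
\end{proof}

For $0<\delta\leq1/2$, with the convention $y_0=1$, define
\[
    \Gamma_\delta\coloneqq\{y\in\R^r \mid 0<|y_i|<\delta|y_{i-1}|\text{ for all }i\in[r]\}\subseteq\Ball .
\]

\begin{definition}
A Lipschitz function $F:\Ball\to\R$ has a \textbf{corner of strength $J$} if there are $\delta\in(0,1/2]$ and numbers $D(\eps)$, $\eps\in\{\pm1\}^r$, such that
\[
    \partial_rF(y)=D(\sgn y_1,\dots,\sgn y_r)\ \text{ on }\Gamma_\delta,
    \qquad
    J=\sum_{\eps}\eps_1\cdots\eps_r\,D(\eps).
\]
\end{definition}

\begin{lemma}\label{lem:corner}
If $f$ is piecewise linear on $\Omega\subseteq\R^d$ and has order $r\geq1$, then there is an affine map $\Phi:\R^r\to\R^d$ with $\Phi(\Ball)\subseteq\Omega$ such that $f\circ\Phi$ has a corner of nonzero strength.
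\end{lemma}
\begin{proof}
Let $\nabla f$ be a $\Lambda$-step function, with all members of $\Lambda$ nonconstant.
By Lemma \ref{lem:order}, it has a nonzero jump along some flag $H_1\supset\dots\supset H_r$.
Choose $p\in H_r\cap\Omega$ at which this jump is defined and nonzero.
Then any $\ell\in\Lambda$ with $\ell(p)=0$ vanishes on $H_r$.
For $i\in[r]$, choose a vector $v_i$ parallel to $H_{r-i}$ and pointing to the positive side of $H_{r-i+1}$.
Put $\Phi(y)=p+\sum_iy_iv_i$, with the $v_i$ short enough that $\Phi(\Ball)\subseteq\Omega$.

For $\ell\in\Lambda$, write $\ell(\Phi(y))=\sum_{i=0}^r\lambda_iy_i$.
If $\lambda_0=\dots=\lambda_i=0$, then $\ell$ vanishes on $H_{r-i}$.
In particular, some $\lambda_i$ is nonzero.
For small $\delta$, the sign of $\ell\circ\Phi$ on $\Gamma_\delta$ is that of the first nonzero term $\lambda_iy_i$.
Hence $\nabla f(\Phi(y))=G(\sgn y_1,\dots,\sgn y_r)$ on $\Gamma_\delta$ for some vectors $G(\eps)$.
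The same observation shows that for $y\in\Gamma_\delta$ the $(r-i)$-fold jump is defined at $\Phi(y_1,\dots,y_i,0,\dots,0)$.
Letting $y_r,y_{r-1},\dots,y_1$ tend to $0$ in turn, we find that the $r$-fold jump at $p$ equals $\sum_\eps\eps_1\cdots\eps_rG(\eps)$.

Since $f$ is continuous, the jump of $\nabla f$ across $H_1$ is everywhere normal to $H_1$.
Thus the $r$-fold jump at $p$ is a nonzero normal vector of $H_1$, and its inner product with $v_r$ is nonzero.
Take $D(\eps)=G(\eps)\cdot v_r$.
\end{proof}

\section{Constructing a Family of Test Functionals}\label{sec:test}
Fix $1\leq k<r$ and put $m=2\lceil(r-k)/2\rceil$.
Then $r-m$ is the largest integer that is at most $k$ and has the parity of $r$.

We detect a corner by applying a truncated Hilbert transform in each of the $r$ variables.
Each transform covers $N$ dyadic scales and contributes a factor $N$.
On a $k$-neuron only $r-m$ of these factors survive, because of the following identity.
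The relations used in its proof are those of the Varchenko--Gelfand ring \cite{VG}.

\begin{lemma}\label{lem:signs}
Let $E\subseteq\R^r$ be a linear subspace of dimension at most $k$.
There are numbers $c_S$ with $\sum_S|c_S|\leq2^{r^2}$ such that
\[
    \prod_{i\in[r]}\sgn\xi_i=\sum_{S\subseteq[r],\ |S|\leq r-m}c_S\prod_{i\in S}\sgn\xi_i
\]
for every $\xi\in E$ with no zero coordinate.
\end{lemma}
\begin{proof}
Suppose $|S|>k$.
Then some nontrivial relation $\sum_{i\in S}\lambda_i\xi_i=0$ holds on $E$.
Choose $\eps_i\in\{\pm1\}$ with $\eps_i\lambda_i\geq0$.
No $\xi\in E$ has $\sgn\xi_i=\eps_i$ for all $i\in S$.
Therefore
\[
    \prod_{i\in S}(1+\eps_i\sgn\xi_i)=0
\]
for $\xi\in E$ with no zero coordinate.
Expanding, we write the product of signs over $S$ as a signed sum of the products over the proper subsets of $S$.
Starting from $S=[r]$, at most $r$ rounds of this substitution leave only sets of size at most $k$, with $\sum|c_S|\leq2^{r^2}$.
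Now replace $\xi$ by $-\xi$, multiply by $(-1)^r$, and average with the original identity.
This removes the terms with $|S|\not\equiv r\pmod2$.
\end{proof}

We use a standard Littlewood--Paley decomposition.
Fix a real, even Schwartz function $\eta$ on $\R$ with $\widehat\eta=1$ on $[-1,1]$ and $\widehat\eta=0$ outside $[-2,2]$.
Let $\psi=\eta_1-\eta_0$, so that $\widehat\psi(\xi)=\widehat\eta(\xi/2)-\widehat\eta(\xi)$ is supported in $1\leq|\xi|\leq4$.
Its Hilbert transform
\[
    \chi(t)=\frac1\pi\int_0^\infty\widehat\psi(\xi)\sin(t\xi)\dif\xi
\]
is an odd Schwartz function with $\widehat\chi(\xi)=-\im\sgn(\xi)\widehat\psi(\xi)$.
By Frullani's formula,
\begin{equation}\label{eq:frullani}
    \int_0^\infty\chi(t)\dif t=\frac1\pi\int_0^\infty\frac{\widehat\psi(\xi)}{\xi}\dif\xi=\frac{\log2}{\pi}.
\end{equation}
From now on $N$ ranges over the powers of two $1,2,4,\dots$.

\begin{definition}
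For $i\in[r]$ and $S\subseteq[r]$, let
\begin{gather*}
    W_{N,i}\coloneqq\sum_{j=(2i-1)N}^{2iN-1}\psi_j=\eta_{2iN}-\eta_{(2i-1)N},
    \qquad
    V_{N,i}\coloneqq\sum_{j=(2i-1)N}^{2iN-1}\chi_j,\\
    K_{N,S}(y)\coloneqq\prod_{i\in S}V_{N,i}(y_i)\prod_{i\notin S}W_{N,i}(y_i).
\end{gather*}
Write $K_N=K_{N,[r]}$.
For continuous $g:\Ball\to\R$, let
\[
    T_N(g)\coloneqq-\int_{\Ball}g\,\partial_rK_N\dif y .
\]
Finally, let $L_N\coloneqq2^{2rN}\omega(2^{-2rN})$, and note that $L_N\geq\omega(1)$.
\end{definition}

We have
\begin{equation}\label{eq:symbol}
    \widehat K_{N,S}(\xi)=(-\im)^{|S|}\prod_{i\in S}\sgn\xi_i\prod_{i\in[r]}\widehat W_{N,i}(\xi_i),
\end{equation}
which vanishes unless
\begin{equation}\label{eq:support}
    2^{(2i-1)N}\leq|\xi_i|\leq2^{2iN+1}\quad\text{for all }i\in[r].
\end{equation}
Put $\Psi(s)=\prod_{i\in[r]}\chi(s_i)$.
The kernel $K_N$ is a sum of $N^r$ products $\prod_i\chi_{j_i}(y_i)$ with $N\leq j_i\leq2rN$.
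Substituting $s_i=2^{j_i}y_i$ in each and using the rapid decay of $\partial_r\Psi$ gives
\begin{equation}\label{eq:tail}
    \int_{|y|>1}|\partial_rK_N|\dif y\leq N^r2^{2rN}\int_{|s|>2^N}|\partial_r\Psi|\dif s\leq C2^{-N}.
\end{equation}

\begin{proposition}\label{prop:large}
If $F$ has a corner of strength $J$, then
\[
    \lim_{N\to\infty}N^{-r}T_N(F)=\Bigl(\frac{\log2}{\pi}\Bigr)^rJ .
\]
\end{proposition}
\begin{proof}
Extend $F$ to a bounded Lipschitz function on $\R^r$.
By \eqref{eq:tail} and integration by parts,
\[
    T_N(F)=o(1)+\sum_{j_1,\dots,j_r}\int_{\R^r}(\partial_rF)(2^{-j_1}s_1,\dots,2^{-j_r}s_r)\,\Psi(s)\dif s,
\]
where $(2i-1)N\leq j_i<2iN$.
With $j_0=0$, we have $j_i-j_{i-1}\geq N$ for all $i\in[r]$.
Hence, with $s_0=1$, the argument of $\partial_rF$ lies in $\Gamma_\delta$ whenever $0<|s_i|<\delta2^N|s_{i-1}|$ for all $i\in[r]$.
This set of $s$ does not depend on $j_1,\dots,j_r$, and it increases to a set of full measure as $N\to\infty$.
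Since $\partial_rF$ is bounded, the $N^r$ integrals converge, uniformly in $j_1,\dots,j_r$, to
\[
    \int_{\R^r}D(\sgn s_1,\dots,\sgn s_r)\,\Psi(s)\dif s .
\]
As $\chi$ is odd, \eqref{eq:frullani} shows that this equals $(\log2/\pi)^rJ$.
\end{proof}

\begin{proposition}\label{prop:small}
Every continuous $k$-neuron $g$ on $\Ball$ with $g(0)=0$ satisfies
\[
    \sum_{N}\frac{|T_N(g)|}{N^{r-m}L_N}\leq C\,[g]_{\omega,\Ball},
\]
with $C$ independent of $g$.
\end{proposition}
\begin{proof}
We may assume $[g]_{\omega,\Ball}=1$.
Write $g(y)=\phi(Ay)$.
Let $E$ be the row space of $A$, so $\dim E\leq k$, and let $P_E$ and $P_\Ball$ be the nearest point projections onto $E$ and $\Ball$.
The function $g\circ P_\Ball\circ P_E$ extends $g$ to $\R^r$, and we denote it by $g$ as well.
It satisfies $|g|\leq\omega(1)$ and $[g]_{\omega,\R^r}\leq1$, and it is constant along $E^\perp$.

If $K$ is a Schwartz function, then $\widehat K|_E$ is the Fourier transform of the function $y\mapsto\int_{E^\perp}K(y+z)\dif z$ on $E$.
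Therefore
\begin{equation}\label{eq:slice}
    \widehat K|_E=0\quad\Longrightarrow\quad\int_{\R^r}gK\dif y=0 .
\end{equation}
Put $\tau_{N,S}=\int_{\R^r}g\,\partial_rK_{N,S}\dif y$ and $\tau_N=\tau_{N,[r]}$.
By \eqref{eq:tail}, $|T_N(g)|\leq|\tau_N|+C2^{-N}$.
It is enough to show that $|\tau_N|\leq CN^{r-m}L_N$ for all $N$, and that $\tau_N\neq0$ for at most $C$ values of $N$.

\emph{Size of $\tau_N$.}
For $\zeta\in\{\eta,\chi\}$ and $j\leq2rN$, \eqref{eq:modulus} gives
\[
    \int_\R\omega(|t|)\,|(\zeta_j)'(t)|\dif t\leq2^j\omega(2^{-j})\int_\R(1+|s|)\,|\zeta'(s)|\dif s\leq CL_N .
\]
Each $W_{N,i}$ is a difference of two dilates of $\eta$, and each $V_{N,i}$ is a sum of $N$ dilates of $\chi$.
Thus
\begin{align*}
    \|W_{N,i}\|_{L^1}&\leq C, & \int_\R\omega(|t|)\,|W_{N,r}'(t)|\dif t&\leq CL_N,\\
    \|V_{N,i}\|_{L^1}&\leq CN, & \int_\R\omega(|t|)\,|V_{N,r}'(t)|\dif t&\leq CNL_N .
\end{align*}
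Since $\partial_rK_{N,S}$ has integral zero in $y_r$, we may replace $g(y)$ in $\tau_{N,S}$ by $g(y)-g(y_1,\dots,y_{r-1},0)$, which is at most $\omega(|y_r|)$ in absolute value.
This yields $|\tau_{N,S}|\leq CN^{|S|}L_N$.

By Lemma \ref{lem:signs} and \eqref{eq:symbol}, the Fourier transform of
\[
    K_N-\sum_{|S|\leq r-m}(-\im)^{r-|S|}c_SK_{N,S}
\]
vanishes on $E$; at points with a zero coordinate, each term vanishes by \eqref{eq:support}.
The same is true after applying $\partial_r$.
Hence \eqref{eq:slice} gives
\[
    |\tau_N|\leq\sum_{|S|\leq r-m}|c_S|\,|\tau_{N,S}|\leq CN^{r-m}L_N .
\]

\emph{Number of nonzero $\tau_N$.}
Fix a nonzero vector $v\in E^\perp$.
Suppose $N\geq2r$ and $\tau_N\neq0$.
By \eqref{eq:slice}, some $\xi\in E$ satisfies \eqref{eq:support}.
The numbers $v_i\xi_i$ sum to zero and are not all zero.
So the two largest in absolute value are nonzero, and their absolute values differ by a factor of at most $r$.
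Let their indices be $i<j$.
By \eqref{eq:support}, $2^{N-1}\leq|\xi_j/\xi_i|\leq2^{2rN}$, and therefore
\[
    N/2\leq\log_2|v_i/v_j|\leq3rN .
\]
For each pair $i<j$, at most $1+\log_2(6r)$ powers of two satisfy these inequalities.
The number of $N$ with $\tau_N\neq0$ is thus bounded in terms of $r$ alone.
\end{proof}

\section{Constructing Networks for a Hat Function}\label{sec:hat}
Fix $k\geq1$ and an even integer $m\geq2$.
Define
\[
    B(y)\coloneqq\sigma\Bigl(1+\min_iy_i-\max_iy_i\Bigr),\qquad y\in\R^{m+1+k}.
\]
This is the classical piecewise linear box spline \cite{BHR}.
It is the length of $\bigcap_i[y_i-1,y_i]$.
So, writing $y=(x,z)\in\R^{m+1}\times\R^k$ and $Q=[0,1]^{m+1}$,
\begin{equation}\label{eq:box}
    B(x,z)=\int_\R\one_Q(x_1-t,\dots,x_{m+1}-t)\prod_{j\in[k]}\one_{[0,1]}(z_j-t)\dif t .
\end{equation}
We will expand $\one_Q$ by the Radon inversion formula in the odd dimension $m+1$.
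The use of that formula to produce networks is standard; see \cite{OWSS}.

For $u=(u_1,\dots,u_{m+1})\in\Sph^m$, put
\[
    u_0\coloneqq u_1+\dots+u_{m+1},\qquad\rho(u)\coloneqq\min_{0\leq i\leq m+1}|u_i|\le 1 .
\]
We discard the null set on which $\rho(u)=0$.

\begin{lemma}\label{lem:sphere}
If $I_m(\omega)<\infty$, then
\[
    \int_{\Sph^m}\frac{\rho(u)}{\omega(\rho(u))}\,\frac{\dif u}{|u_0u_1\cdots u_{m+1}|}<\infty .
\]
The same holds with the factor $\omega(\rho(u))$ omitted.
\end{lemma}
\begin{proof}
We claim that for all integers $j\geq0$,
\begin{equation}\label{eq:shell}
    \int_{2^{-j-1}<\rho(u)\leq2^{-j}}\frac{\dif u}{|u_0u_1\cdots u_{m+1}|}\leq C(j+1)^{m-1}.
\end{equation}
Split the sphere into finitely many pieces, on each of which the linear forms $u_0,\dots,u_{m+1}$ have fixed signs and can be relabeled $w_1,\dots,w_{m+2}$ so that $|w_1|\leq\dots\leq|w_{m+2}|$.
Any $m+1$ of these forms are linearly independent, so $c\leq|w_{m+1}|\leq|w_{m+2}|\leq C$ on the piece.
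Use the coordinates $t_i=w_i/w_{m+1}$, $i\in[m]$.
The map $t\mapsto u$ extends smoothly to $[-1,1]^m$, so $\mathrm{d}u\leq C\dif t$.
On the domain of \eqref{eq:shell} we have $c2^{-j}\leq|t_1|\leq C2^{-j}$ and $|t_1|\leq|t_i|\leq1$, and the integrand is at most $C/|t_1\cdots t_m|$.
Integrating proves the claim.

The integral in the lemma is therefore at most
\[
    C\sum_{j\geq0}(j+1)^{m-1}\frac{2^{-j}}{\omega(2^{-j})} .
\]
For $j\geq1$, the $j$th term is at most $C\int_{2^{-j-1}}^{2^{-j}}\log^{m-1}(1/t)/\omega(t)\dif t$, so the series converges.
The last assertion follows from $\omega(\rho(u))\leq\omega(1)$.
\end{proof}

\begin{proposition}\label{prop:hat}
If $I_m(\omega)<\infty$, then $B\in\Net_k^\omega(\R^{m+1+k})$.
\end{proposition}
\begin{proof}
Let $\gamma=(-1)^{m/2}/(2(2\pi)^m)$, and define
\[
    h_u(s)\coloneqq\sum_{S\subseteq[m+1]}(-1)^{|S|}\,\one\Bigl\{s>\sum_{i\in S}u_i\Bigr\},
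    \qquad
    \varphi_u\coloneqq\frac{\gamma\,h_u}{u_1\cdots u_{m+1}} .
\]
Let $\alpha(u)=\min_{i\in[m+1]}|u_i|$.
Fix an index attaining this minimum, and pair the sets $S$ that differ only in that index.
This shows that $h_u$ is a signed sum of $2^m$ indicators of intervals of length $\alpha(u)$.
Since $|u_0|\alpha(u)\leq C\rho(u)$, Lemma \ref{lem:sphere} gives $\int_{\Sph^m}\|\varphi_u\|_{L^1}\dif u<\infty$.
In particular, $x\mapsto\int_{\Sph^m}|\varphi_u(u\cdot x)|\dif u$ is locally integrable.

Next,
\[
    \widehat h_u(\lambda)=\frac1{\im\lambda}\prod_{i\in[m+1]}(1-e^{-\im\lambda u_i})
    =(\im\lambda)^m\,u_1\cdots u_{m+1}\,\widehat{\one_Q}(\lambda u).
\]
Because $m$ is even, $\widehat\varphi_u(\lambda)=|\lambda|^m\widehat{\one_Q}(\lambda u)/(2(2\pi)^m)$.
Let $\zeta\in C_c^\infty(\R^{m+1})$ be real.
Applying Plancherel's theorem on $\R$, polar coordinates, and Plancherel's theorem on $\R^{m+1}$, we get
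\begin{align*}
    \int_{\Sph^m}\int_{\R^{m+1}}\varphi_u(u\cdot x)\zeta(x)\dif x\dif u
    &=\frac{1}{2(2\pi)^{m+1}}\int_{\Sph^m}\int_\R|\lambda|^m\,\widehat{\one_Q}(\lambda u)\overline{\widehat\zeta(\lambda u)}\dif\lambda\dif u\\
    &=\int_Q\zeta\dif x .
\end{align*}
Thus $\one_Q(x)=\int_{\Sph^m}\varphi_u(u\cdot x)\dif u$ almost everywhere.

Insert this in \eqref{eq:box}, apply Fubini's theorem, and substitute $s=u\cdot x-u_0t$.
For almost every $x$ and all $z$, we obtain
\begin{equation}\label{eq:hatnet}
    B(x,z)=\int_{\Sph^m}\frac{\gamma\,G_u(x,z)}{|u_0|\,u_1\cdots u_{m+1}}\dif u,
\end{equation}
where
\[
    G_u(x,z)\coloneqq\int_\R h_u(s)\prod_{j\in[k]}\one\bigl\{s\in q_j+u_0[0,1]\bigr\}\dif s,
    \qquad q_j\coloneqq u\cdot x-u_0z_j .
\]
The function $G_u$ depends only on the linear forms $q_1,\dots,q_k$, so it is a $k$-neuron.
It is a signed sum of $2^m$ terms.
Each term is the length of the intersection of a fixed interval of length $\alpha(u)$ with the $k$ intervals $q_j+u_0[0,1]$.
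Such a length lies between $0$ and $\min\{\alpha(u),|u_0|\}=\rho(u)$, and it is $1$-Lipschitz in each $q_j$.
The forms $q_j$ have norm at most $\sqrt{m+2}$.
Hence
\[
    |G_u(y)|\leq C\rho(u),\qquad|G_u(y)-G_u(y')|\leq C\min\{\rho(u),|y-y'|\}.
\]
By the first bound and Lemma \ref{lem:sphere}, the right side of \eqref{eq:hatnet} is continuous, so \eqref{eq:hatnet} holds everywhere.
By the second bound and \eqref{eq:modulus}, $[G_u]_{\omega,\R^{m+1+k}}\leq C\rho(u)/\omega(\rho(u))$.
Lemma \ref{lem:sphere} now shows that \eqref{eq:hatnet} is a representation of the form \eqref{eq:general}.
\end{proof}

\begin{remark}\label{rem:ramps}
Let $R_\rho(t)\coloneqq\sigma(t)-\sigma(t-\rho)$ be the ramp of height $\rho$.
When $k=1$, each of the $2^m$ lengths above is a trapezoid $R_{\rho(u)}(q_1-b)-R_{\rho(u)}(q_1-b')$, where $b$ and $b'$ are Borel functions of $u$.
\end{remark}

To work with one fixed activation, we need to build ramps out of its translates.
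Every modulus can be written as
\[
    \omega(t)=at+\int_{(0,\infty)}\min\{t,s\}\dif\nu(s),
\]
where $a=\lim_{t\to\infty}\omega(t)/t$ and $\nu=-\omega''$ is a positive measure.
Define $\sigma_\omega(t)=0$ for $t\leq0$ and
\[
    \sigma_\omega(t)\coloneqq at+\int_{(0,\infty)}s\,(1-e^{-t/s})\dif\nu(s)\qquad(t>0).
\]
On $[0,\infty)$ this function is concave and nondecreasing, and $(1-e^{-1})\omega\leq\sigma_\omega\leq\omega$.
By subadditivity, $[\sigma_\omega]_{\omega,\R}\leq1$.
If $\omega(t)=t^\alpha$ with $0<\alpha\leq1$, then $\sigma_\omega$ is a positive multiple of $\sigma^\alpha$.

The next proof uses a standard device from the potential theory of subordinators \cite{SSV}.
Comparing activations by convolution is also the approach of \cite{HSSB}.

\begin{lemma}\label{lem:ramp}
For each $\rho>0$ there is a signed measure $\nu_\rho$ on $\R$, depending measurably on $\rho$, with $R_\rho=\sigma_\omega*\nu_\rho$ and $|\nu_\rho|(\R)\leq7\rho/\omega(\rho)$.
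\end{lemma}
\begin{proof}
A Stieltjes function is a finite function on $(0,\infty)$ of the form
\[
    \lambda\mapsto\frac{a'}{\lambda}+b'+\int_{(0,\infty)}\frac{\dif\tau(s)}{\lambda+s},
\]
with $a',b'\geq0$ and $\tau$ a positive measure.
If $Y\not\equiv0$ is a Stieltjes function, then so is $1/(\lambda Y(\lambda))$ \cite[Theorems 6.2 and 7.3]{SSV}.

The Laplace transform of $\sigma_\omega$ is $Y(\lambda)/\lambda$, where $Y(\lambda)=a/\lambda+\int(\lambda+1/s)^{-1}\dif\nu(s)$ is a Stieltjes function.
Let $a',b',\tau$ be the data of $1/(\lambda Y(\lambda))$.
That function is then the Laplace transform of the measure
\[
    U=b'\delta_0+\kappa(t)\dif t\ \text{ on }[0,\infty),\qquad\kappa(t)=a'+\int e^{-st}\dif\tau(s),
\]
and $\kappa$ is nonincreasing.
The continuous function $\sigma_\omega*U$ vanishes for $t\le0$ and has Laplace transform $\lambda^{-2}$, so it equals $\sigma$.

Let $\nu_\rho=U-\delta_\rho*U$.
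Then $\sigma_\omega*\nu_\rho=R_\rho$, and
\[
    |\nu_\rho|(\R)=2b'+\int_0^\rho\kappa(t)\dif t+\int_\rho^\infty\bigl(\kappa(t-\rho)-\kappa(t)\bigr)\dif t\leq2U([0,\rho]).
\]
Finally, $2\rho=(\sigma_\omega*U)(2\rho)\geq\sigma_\omega(\rho)U([0,\rho])$.
So $|\nu_\rho|(\R)\leq4\rho/\sigma_\omega(\rho)\leq7\rho/\omega(\rho)$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are three steps.
The first two prove assertion (1), and the third proves assertion (2).
\begin{enumerate}
    \item \textbf{Restriction to a Corner}
    \item \textbf{Summation over Scales}
    \item \textbf{From the Hat Function to Maxima}
\end{enumerate}

\noindent\textbf{Restriction to a Corner}\\
Suppose $f\in\Net_k^\omega(\Omega)$.
Take $\Phi$ from Lemma \ref{lem:corner} and put $F=f\circ\Phi-f(\Phi(0))$ on $\Ball$.
Then $F$ has a corner of nonzero strength, so by Proposition \ref{prop:large},
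\begin{equation}\label{eq:limit}
    \lim_{N\to\infty}N^{-r}|T_N(F)|>0 .
\end{equation}
By Remark \ref{rem:closure}, $F=\int g_\theta\dif\mu(\theta)$ on $\Ball$, where the $g_\theta$ are $k$-neurons with $g_\theta(0)=0$ and $\int[g_\theta]_{\omega,\Ball}\dif\mu<\infty$.
The function $g_\theta(y)$ is continuous in $y$ and measurable in $\theta$, hence jointly measurable.
Also $|g_\theta|\leq\omega(1)[g_\theta]_{\omega,\Ball}$.
Fubini's theorem therefore gives $T_N(F)=\int T_N(g_\theta)\dif\mu(\theta)$.

\medskip
\noindent\textbf{Summation over Scales}\\
By Proposition \ref{prop:small},
\[
    \sum_N\frac{|T_N(F)|}{N^{r-m}L_N}\leq C\int[g_\theta]_{\omega,\Ball}\dif\mu(\theta)<\infty .
\]
Together with \eqref{eq:limit}, this shows $\sum_NN^m/L_N<\infty$.
For $t\leq2^{-2rN}$ we have $\omega(t)\geq L_Nt$, so
\[
    \int_{2^{-4rN}}^{2^{-2rN}}\frac{\log^{m-1}(1/t)}{\omega(t)}\dif t\leq\frac{(4rN)^m}{L_N}.
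\]
As $N$ runs through the powers of two, these intervals cover $(0,2^{-2r}]$.
Hence $I_m(\omega)<\infty$.

\medskip
\noindent\textbf{From the Hat Function to Maxima}\\
Suppose $\Omega$ is bounded and $I_m(\omega)<\infty$.
Directly from the definition of $B$,
\begin{equation}\label{eq:hatmax}
    B(-1,y_1,\dots,y_{m+k})=\sigma\Bigl(-\max_iy_i\Bigr)\quad\text{if all }y_i\geq-1 .
\end{equation}
We show by induction on $s\leq m+k$ that $\max\{\ell_0,\dots,\ell_s\}\in\Net_k^\omega(\Omega)$ for all affine functions $\ell_0,\dots,\ell_s$.
The case $s=0$ is in Remark \ref{rem:closure}.
For $s\geq1$, choose $M>0$ with $|\ell_i-\ell_0|\leq M$ on $\Omega$ for all $i$.
Put $y_i=(\ell_i-\ell_0)/M$ for $i\in[s]$ and $y_i=y_s$ for $s<i\leq m+k$.
By \eqref{eq:hatmax}, on $\Omega$,
\begin{equation}\label{eq:recursion}
    \max\{\ell_0,\dots,\ell_s\}=\max\{\ell_1,\dots,\ell_s\}+M\,B(-1,y_1,\dots,y_{m+k}).
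\end{equation}
The last term lies in $\Net_k^\omega(\Omega)$ by Proposition \ref{prop:hat} and Remark \ref{rem:closure}.
This completes the induction.
Since $r\leq m+k$, we conclude that $f\in\Net_k^\omega(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If $I_2(\omega)=\infty$, then $I_m(\omega)=\infty$ for all $m\geq2$.
By Theorem \ref{thm:main}, $\Net_k^\omega(\Omega)$ contains no piecewise linear function of order greater than $k$.

Suppose $I_2(\omega)<\infty$.
After a translation, we may assume $0\in\Omega$.
Take $m=2$, so that $B$ has $k+3$ arguments, and define
\begin{equation}\label{eq:example}
    f(x)\coloneqq B(-1,x_1,\dots,x_{k+1},x_{k+1}),\qquad x\in\R^d .
\end{equation}
This function is piecewise linear, and it lies in $\Net_k^\omega(\R^d)$ by Proposition \ref{prop:hat} and Remark \ref{rem:closure}.
Near $0$ it equals $\sigma(-\max_{i\leq k+1}x_i)$ by \eqref{eq:hatmax}.
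Its derivative there along $(-1,\dots,-1)$ is $\prod_{i\leq k+1}\one\{x_i<0\}$, which has a nonzero $(k+1)$-fold jump along the flag $H_j=\{x_1=\dots=x_j=0\}$.
By Lemma \ref{lem:order}, $f|_\Omega$ has order greater than $k$.
\end{proof}

We now return to the setting of \cite{McC}, with one activation and a finite measure on $\Sph^{d-1}\times\R$.

\begin{corollary}\label{cor:single}
Let $d\geq2$ and let $\omega$ be a modulus.
\begin{enumerate}
    \item If $I_2(\omega)=\infty$ and $[\phi]_{\omega,\R}<\infty$, then every piecewise linear function on $\R^d$ of the form \eqref{eq:infinite} has the form \eqref{eq:finite}.
    \item If $I_2(\omega)<\infty$, then this conclusion fails for $\phi=\sigma_\omega$.
    \item On a bounded open convex set, a piecewise linear function of order $r\geq2$ has the form \eqref{eq:infinite} with $\phi=\sigma_\omega$ if and only if $I_{2\lfloor r/2\rfloor}(\omega)<\infty$.
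\end{enumerate}
In particular, for $0<\alpha<1$ the activation $\sigma^\alpha$ represents every piecewise linear function on every bounded open convex set.
\end{corollary}
\begin{proof}
Take $k=1$ and note that $2\lceil(r-1)/2\rceil=2\lfloor r/2\rfloor$.
Part (1) and the ``only if'' direction of (3) follow from Theorems \ref{thm:rigid} and \ref{thm:main}.

Let $\mathcal V$ be the vector space of functions \eqref{eq:infinite} on $\R^d$ with $\phi=\sigma_\omega$.
For $w\neq0$,
\[
    R_\rho(w\cdot x-b)=|w|\,R_{\rho/|w|}\Bigl(\frac{w}{|w|}\cdot x-\frac b{|w|}\Bigr).
\]
By Lemma \ref{lem:ramp} and \eqref{eq:modulus}, this ramp lies in $\mathcal V$, with a measure of total variation at most $7\max\{1,|w|\}\rho/\omega(\rho)$.
For $w=0$ the ramp is constant.

Suppose $m\ge2$ is even and $I_m(\omega)<\infty$, and let $\Phi:\R^d\to\R^{m+2}$ be affine.
By Remark \ref{rem:ramps}, $G_u\circ\Phi$ is a signed sum of $2^{m+1}$ ramps of height $\rho(u)$, with $|w|$ bounded independently of $u$.
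Integrate their measures over $u$ as in \eqref{eq:hatnet}.
The result is a finite measure by Lemma \ref{lem:sphere}, so $B\circ\Phi\in\mathcal V$.

Applied to \eqref{eq:example}, this proves (2).
On a bounded set, every affine function is a ramp plus a constant.
So induction with \eqref{eq:recursion} proves the ``if'' direction of (3).
The last assertion follows in the same way, since $I_m(\omega)<\infty$ for all $m$ when $\omega(t)=t^\alpha$.
\end{proof}

Finally, the obstruction to compact support found in \cite{OWSS,McC} extends to neurons with as many as $d-1$ inputs.

\begin{corollary}
If $1\le k<d$ and $I_2(\omega)=\infty$, then $\Net_k^\omega(\R^d)$ contains no nonzero compactly supported piecewise linear function.
\end{corollary}
\begin{proof}
On an affine space of positive dimension, a nonzero step function with bounded support is not constant.
By Lemma \ref{lem:VG} it has a nonzero jump, and this jump again has bounded support.
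Hence the gradient of a nonzero compactly supported piecewise linear function has a nonzero $d$-fold jump.
The function has order $d$ by Lemma \ref{lem:order}, and Theorem \ref{thm:rigid} applies.
\end{proof}

\end{document}
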